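# Modular Vision-language Alignment: A Short Proof of the Identification Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

SmartCLIP aligns a caption with a masked part of an image representation. Its identification theorem states that the blocks of concepts named by captions, together with their unions and intersections, are recovered up to invertible maps, although the masks are never observed. The published proof treats nuisance variables, masks and intersections by separate arguments, and it relies on a sparsity penalty and on the number of masks.

We give a shorter proof using only calculus and linear algebra. A ratio of gradient norms shows that the learned mask is a function of the true one. A rank count then shows that a true block and its estimate have gradients with the same span, which settles unions and intersections together. Neither sparsity nor the number of masks is used. The original statement leaves its domains unspecified. We take a latent space with connected coordinate slices, such as any convex one, and an image encoder that maps onto it. Examples show that the statement is false if either convention is dropped.

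## 1. Introduction

CLIP [1] learns visual and textual representations by pulling each image toward its caption. A caption, however, usually mentions only part of what the image shows. Xie et al. [2] model this with a hidden binary mask that selects the concepts a caption describes. Their method, SmartCLIP, learns such a mask along with the two encoders. Their main result [2, Theorem 4.3] says that an optimal model identifies every union and every intersection of the selected blocks.

The difficulty is that the learned mask is an arbitrary function of the caption. Two captions with the same true mask could therefore be matched with different learned coordinates. The proof in [2] first removes the modality-specific variables by a contradiction argument. It then studies sequences approaching a point where the learned mask jumps, invokes sparsity to exclude the jump, and counts masks to pair the learned ones with the true ones. Finally, it repeats the first argument for intersections.

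Our starting point is that the mask has a formula. Let $u$ be a coordinate of the text representation and $v$ the same coordinate of the image representation. Alignment gives $u\in\{0,v\}$, and the mask entry equals $\|\nabla u\|/\|\nabla v\|$ almost everywhere. This expression is continuous, so it cannot jump. The theorem then reduces to an equality between two linear spans.

This paper makes three contributions.

i. We prove the identification theorem in three short steps, without using any earlier identification result (Section 6).

ii. The proof applies to every minimizer of the alignment loss, so the guarantee does not need the sparsity penalty.

iii. We examine the points that the original statement leaves open. The theorem holds whether or not the encoders have smooth inverses (Section 7), but it fails on unrestricted domains (Section 8). The main proof does not depend on these two sections.

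## 2. Related Work

**Vision-language models.** The model, the objective and the theorem studied here are due to Xie et al. [2]. Zhu et al. [3] extend the theorem to video and text. Their proof also removes nuisance variables by contradiction, and it obtains consistent masks from sparsity and further recurrence and diversity conditions. Cai et al. [4] study a fixed selection of captioned concepts and prove local identification under an entropy objective.

**Latent variable identification.** Block identification from paired views goes back to von Kügelgen et al. [5], and Daunhawer et al. [6] treat distinct modalities. We use their principle that an aligned coordinate can depend only on shared variables. Yao et al. [7] identify intersections of blocks, and unions under independence assumptions, when the view behind each observation is known. Xu et al. [8] use sparsity to handle unknown masks in unpaired data with linear or piecewise linear mixing. The idea that a lossless code cannot be sparser than the true one appears there, and a comparison of dimensions also appears in [2].

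Lachapelle et al. [9] and Brady et al. [10] use connectedness to pass from local to global identification. Our convention on slices is a form of the aligned-connectedness of [10]. What we add is the gradient formula for the mask and the reduction of the theorem to one identity between spans.

## 3. Problem Formulation

**Notations.** For a vector $z$ and an index set $B$, the subvector on $B$ is $z_B$. The support of a mask $m$ is $\mathcal B(m)$, and $\odot$ is the entrywise product. A *slice* of a Euclidean set is the subset obtained by prescribing the values of some coordinates, possibly none. A map on an arbitrary Euclidean set is *smooth* if it is locally the restriction of a smooth map on an open set.

**Data-generating processes.** Following [2], an image $\mathbf i$ and a caption $\mathbf t$ arise as

$$
z_{\mathrm T}=z\odot m,\qquad \mathbf i=g_{\mathrm I}(z,\epsilon_{\mathrm I}),\qquad \mathbf t=g_{\mathrm T}(z_{\mathrm T},\epsilon_{\mathrm T}). \tag{1}
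$$

Here $z\in\mathcal Z\subset\mathbb R^d$ is the semantic variable, written $\mathbf z_{\mathrm I}$ in [2], and $m\in\mathcal M\subset\{0,1\}^d$ is the hidden mask. The nuisance variables are $\epsilon_{\mathrm I}\in\mathcal E_{\mathrm I}\subset\mathbb R^{d_{\mathrm I}}$ and $\epsilon_{\mathrm T}\in\mathcal E_{\mathrm T}\subset\mathbb R^{d_{\mathrm T}}$. Either may have dimension zero. No independence is assumed.

The domains are not specified in [2]. We take

$$\Omega=\mathcal Z\times\mathcal E_{\mathrm I}\times\mathcal E_{\mathrm T}$$

to be open and connected. Given $(z,m)$, the nuisance variables have a positive density on $\mathcal E_{\mathrm I}\times\mathcal E_{\mathrm T}$, so they can be varied freely, as in the proof in [2]. We also use the following convention.

> **(D1)** The slices of $\mathcal Z$ are connected.

This covers $\mathbb R^d$, the products of intervals used in [7, 8], and every convex open set.

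**Goals.** The learned coordinates should (a) preserve all the concepts that captions mention, and (b) isolate the concepts that several captions share.

**Examples.** Let the three entries of $z$ describe a dog, a ball and a lawn. The captions "a dog with a ball" and "a dog on a lawn" have masks $(1,1,0)$ and $(1,0,1)$. Goal (a) concerns their union, the whole scene. Goal (b) concerns their intersection, the dog.

## 4. Identification Theory

**Definition 4.1 (Block-wise Identifiability).** An estimate $\hat v$ *identifies* a variable $v$ *block-wise* if $\hat v=h(v)$ for a bijection $h$ between their ranges.

**The learning objective.** A model consists of a mask function $\hat m$ from captions to $\mathcal M$ and two smooth, invertible encoders

$$
f_{\mathrm I}(\mathbf i)=(\hat z,\hat\epsilon_{\mathrm I})\in\mathbb R^{d}\times\mathbb R^{d_{\mathrm I}},\qquad
f_{\mathrm T}(\mathbf t)=(\hat z_{\mathrm T},\hat\epsilon_{\mathrm T})\in\mathbb R^{d}\times\mathbb R^{d_{\mathrm T}}.
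$$

As in the proof in [2], only the first $d$ outputs enter the loss. We read "smooth, invertible" as in Condition 4.2-i below, so the inverses are smooth. Section 7 covers the weaker reading. As in [5, Theorem 4.3], the target of the image encoder is the latent space.

> **(D2)** The encoder $f_{\mathrm I}$ maps onto $\mathcal Z\times\mathcal E_{\mathrm I}$.

The proofs are unchanged if other open targets with connected slices, such as $\mathbb R^{d+d_{\mathrm I}}$, are also admitted. The range of $f_{\mathrm T}$ is unrestricted. The objective is

$$
\text{minimize } L_{\mathrm{sparsity}}=\|\hat m(\mathbf t)\|_0
\quad\text{among the minimizers of}\quad
L_{\mathrm{align}}=\|\hat m(\mathbf t)\odot\hat z-\hat z_{\mathrm T}\|. \tag{2}
$$

The losses may be minimized in expectation or for almost every pair. Our argument is the same in both cases.

**Condition 4.2 (Identification Conditions [2]).**

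i. The maps $g_{\mathrm I}$, $g_{\mathrm T}$ and their inverses are smooth.

ii. The density $p(z,m)$ is positive throughout $\mathcal Z\times\mathcal M$.

**Discussion.** Part i lets us differentiate the learned coordinates with respect to the true ones. Part ii lets us fix any mask and still work on all of $\Omega$. Conventions (D1) and (D2) enter only in the last paragraph of the proof.

**Theorem 4.3 (Concept Representation Identification).** *In the setting above, suppose that Condition 4.2 holds. Let $(f_{\mathrm I},f_{\mathrm T},\hat m)$ be an optimum of (2), or just a minimizer of $L_{\mathrm{align}}$. Then there is a map $\sigma:\mathcal M\to\{0,1\}^d$ such that $\hat m(\mathbf t)=\sigma(m)$ almost surely. For every nonempty $\mathcal V\subset\mathcal M$, the estimate $\hat z_{\tilde A}$ identifies $z_{\tilde B}$ block-wise, both for*

$$
\tilde B=\bigcup_{m\in\mathcal V}\mathcal B(m),\qquad \tilde A=\bigcup_{m\in\mathcal V}\mathcal B(\sigma(m)),
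$$

*and for*

$$
\tilde B=\bigcap_{m\in\mathcal V}\mathcal B(m),\qquad \tilde A=\bigcap_{m\in\mathcal V}\mathcal B(\sigma(m)).
$$

**Concept preservation.** The union over $\mathcal V=\mathcal M$ shows that the image representation retains every concept mentioned by some caption. If the masks cover all $d$ coordinates, then $\hat z$ identifies $z$.

**Concept disentanglement.** The concepts common to several captions occupy exactly the coordinates common to their learned masks. They can be read off without further training.

**Theoretical contribution.** The conclusion is that of [2], with the estimate of each block named explicitly. The proof needs no separate treatment of nuisance variables, no boundary sequences, no sparsity and no count of masks. It also applies when $\hat m$ may take any value in $\{0,1\}^d$. Finally, it proves that the block maps are invertible. In [2], this is inferred from the fact that a learned block does not depend on the other variables, and Section 8 shows that the inference needs a hypothesis on the domains.

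## 5. Conclusion and Limitation

The identification guarantee of SmartCLIP follows from alignment and invertibility. Continuity fixes the masks, a rank count matches the blocks, and linear algebra supplies their unions and intersections.

**Limitation.** We prove the theorem under the stated domain conventions, since it is false on arbitrary domains. Like the original, it concerns exact population optima with known latent dimensions. Sparsity may still matter for finite samples, or for representations wider than the true latent variable.

# Supplementary Material

## 6. Proof for Theorem

*Proof.* Step 1 finds $\sigma$. Step 2 compares the gradients of one true block with those of its estimate. Step 3 passes to unions and intersections.

Fix $m\in\mathcal M$, and regard the encoder outputs as smooth functions on $\Omega$. The map $r=f_{\mathrm I}\circ g_{\mathrm I}$ has a smooth inverse, so $\nabla\hat z_1,\dots,\nabla\hat z_d$ are linearly independent at every point.

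Almost surely no entry of $z$ vanishes, and then $m$ can be read off from $z_{\mathrm T}$. With this mask, the encoders $g_{\mathrm I}^{-1},g_{\mathrm T}^{-1}$ have zero alignment loss almost surely. Hence so does our minimizer, and full support gives

$$
\hat z_{\mathrm T}=\hat m(\mathbf t)\odot\hat z\quad\text{almost everywhere on }\Omega. \tag{3}
$$

**Step 1.** Let $u=[\hat z_{\mathrm T}]_j$ and $v=\hat z_j$. By (3) and continuity, $u(u-v)=0$ everywhere. Since $\nabla v\neq0$, the open set $\{v\ne0\}$ is dense and has full measure. On it, $u/v$ is continuous with values in $\{0,1\}$, hence locally constant, hence equal to

$$
\lambda_j=\frac{\|\nabla u\|}{\|\nabla v\|}.
$$

But $\lambda_j$ is continuous on all of $\Omega$. By density it takes only the values $0$ and $1$, and by connectedness it is constant. Setting $\sigma(m)=(\lambda_1,\dots,\lambda_d)$, we obtain

$$
\hat z_{\mathrm T}=\sigma(m)\odot\hat z\quad\text{on }\Omega. \tag{4}
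$$

Comparison with (3) gives $\hat m(\mathbf t)=\sigma(m)$ almost everywhere.

**Step 2.** Put $B=\mathcal B(m)$ and $A=\mathcal B(\sigma(m))$. We claim that, at every point,

$$
\operatorname{span}\{\nabla\hat z_j:j\in A\}=\operatorname{span}\{\nabla z_k:k\in B\}. \tag{5}
$$

For $j\in A$ we have $\hat z_j=[\hat z_{\mathrm T}]_j$. The first expression does not involve $\epsilon_{\mathrm T}$, and the second involves only $(z_B,\epsilon_{\mathrm T})$. This proves the inclusion $\subset$.

The entries of $\hat z_{\mathrm T}$ outside $A$ vanish, so the inverse of $f_{\mathrm T}\circ g_{\mathrm T}$ provides a smooth left inverse of

$$
(z_B,\epsilon_{\mathrm T})\mapsto([\hat z_{\mathrm T}]_A,\hat\epsilon_{\mathrm T}). \tag{6}
$$

By the chain rule, the Jacobian of (6) is injective, so $|B|\le|A|$. The two spans have dimensions $|A|$ and $|B|$, and the inclusion is therefore an equality.

**Step 3.** Within a linearly independent family, unions and intersections of index sets correspond to sums and intersections of spans. Both families in (5) are independent, and neither depends on $m$. Thus (5) also holds for $(\tilde A,\tilde B)$. Consequently, along a smooth curve in $\mathcal Z\times\mathcal E_{\mathrm I}$, the block $z_{\tilde B}$ is constant if and only if $\hat z_{\tilde A}$ is constant.

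By (D1), two points with the same $z_{\tilde B}$ are joined by a smooth curve on which $z_{\tilde B}$ is constant. They therefore have the same $\hat z_{\tilde A}$. Conversely, suppose that two points have the same $\hat z_{\tilde A}$. By (D1) and (D2), we can join their images under $r$ in the same way and pull the curve back by $r^{-1}$. They therefore have the same $z_{\tilde B}$. Hence $z_{\tilde B}\mapsto\hat z_{\tilde A}$ is a well-defined bijection between the ranges. $\square$

## 7. Encoders without Smooth Inverses

One could read "smooth, invertible" as allowing maps such as $x\mapsto x^3$. The identification result holds under this reading too, and continuity is enough.

We replace the rank count with Brouwer's invariance of domain [11, Theorem 2B.3]: *a continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^k$ is an open map.* In particular, no nonempty open subset of $\mathbb R^k$ injects continuously into $\mathbb R^l$ for $l<k$.

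**Proposition 7.1.** *Suppose that the encoders are only continuous and injective, with the other hypotheses unchanged. Then (4) holds for some map $\sigma$, and $\hat z_{\tilde A}$ identifies $z_{\tilde B}$ for all the pairs in Theorem 4.3.*

*Proof.* By invariance of domain, $r$ is a homeomorphism. Fix $m$ and put $B=\mathcal B(m)$. As before, (3) gives $[\hat z_{\mathrm T}]_j\in\{0,\hat z_j\}$ on $\Omega$.

*Masks.* The function $\hat z_j$ is an open map onto an interval, and its level sets are connected by (D1) and (D2). Hence $\{\hat z_j>0\}$ and $\{\hat z_j<0\}$ are connected, since a splitting of either into two open sets would split its image. The ratio $[\hat z_{\mathrm T}]_j/\hat z_j$ therefore depends only on the sign of $\hat z_j$.

Near a point where no entry of $\hat z$ vanishes, let $A$ be the set of indices with ratio $1$. There the map (6) is injective, so $|B|\le|A|$. Now freeze $\epsilon_{\mathrm T}$ and all outputs of $r$ except $\hat z_A$. Then $r^{-1}$ gives a continuous local map $s:\hat z_A\mapsto z_B$. It is injective because $\hat z_A=[\hat z_{\mathrm T}]_A$ can be computed from $z_B$. Thus $|A|=|B|$.

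If $\hat z_j$ takes both signs, cross the hyperplane $\hat z_j=0$ where no other entry of $\hat z$ vanishes. The other ratios and $|A|$ stay fixed, so the $j$th ratio does too. This proves (4).

*Blocks.* By (4), with $\epsilon_{\mathrm T}$ frozen, $\hat z_A=h(z_B)$ for some function $h$. Through any point, the map $s$ constructed above satisfies $h\circ s=\mathrm{id}$. Its range is open by invariance of domain, so $h$ is locally injective. Hence $z_B$ is locally constant on each level set of $\hat z_A$. These level sets are connected, so $z_B$ and $\hat z_A$ determine each other.

*Unions and intersections.* Unions are now immediate. For an intersection, $\hat z_{\tilde A}$ is a function of $z_{\mathcal B(m)}$ for each $m\in\mathcal V$. It is therefore unchanged when $\epsilon_{\mathrm I}$, or a single $z_k$ with $k\notin\tilde B$, varies. So it is locally constant, hence constant, on each level set of $z_{\tilde B}$. Exchanging the true and learned coordinates gives the converse. $\square$

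## 8. The Role of the Domains

In the two counterexamples below, there are no nuisance variables and the generating functions are identities. Let $Q=(1,2)\times(0,4\pi)\times(1,2)^2$, and define on $Q$

$$
\Psi(\rho,\theta,b,c)=(\rho\cos\theta,\ \rho\sin\theta,\ \theta+b,\ \theta+c).
$$

The first two outputs determine $\rho$, and they determine $\theta$ modulo $2\pi$. Either remaining output confines $\theta$ to an interval of length $1$, so $\Psi$ is injective. Its Jacobian determinant is $\rho$, so it is a diffeomorphism onto an open set $S$.

For $m\in\mathcal M_0=\{(1,1,1,0),(1,1,0,1)\}$, put $\Psi_{\mathrm T}(x\odot m)=\Psi(x)\odot m$. On each piece $Q\odot m$, this is the three-variable version of the same diffeomorphism. The two pieces lie a positive distance apart, as do their images. Thus $\Psi_{\mathrm T}$ is well defined and smooth, with a smooth inverse.

**Failure without (D2).** Take $\mathcal Z=Q$, $\mathcal M=\mathcal M_0$, $f_{\mathrm I}=\Psi$, $f_{\mathrm T}=\Psi_{\mathrm T}$ and $\hat m(\mathbf t)=m$. Alignment is exact and all masks have the same size, so this model is optimal. The intersection block is $(\rho,\theta)$. The last two learned coordinates are not functions of it, and the first two confuse $\theta$ with $\theta+2\pi$. No set of learned coordinates identifies the block.

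**Failure without (D1).** Take $\mathcal Z=Q\times S$ with masks $(m,m)$ for $m\in\mathcal M_0$. Let $f_{\mathrm I}(x,y)=(\Psi^{-1}(y),\Psi(x))$, define $f_{\mathrm T}$ in the same way from $\Psi_{\mathrm T}$, and use the true masks. This model is again optimal. Both encoders map onto the true latent spaces, and $\mathcal Z$ is even diffeomorphic to $\mathbb R^8$.

Write $x=(\rho,\theta,b,c)$. The intersection block contains $\theta$ but neither $b$ nor $c$. The learned coordinates $\theta+b$ and $\theta+c$ are not functions of this block, and the other six confuse $\theta$ with $\theta+2\pi$. Identification fails again.

**What remains true.** Identity (5) for $(\tilde A,\tilde B)$ uses neither (D1) nor (D2). Running Step 3 in small boxes shows that, without these conventions, the two blocks still determine each other near every point.

Convention (D2) can also be omitted from Theorem 4.3 when there are no nuisance variables and $\mathcal Z$ is $\mathbb R^d$ or a box containing the origin. The first half of the curve argument still makes $\hat z_{\tilde A}$ a function of $z_{\tilde B}$. By (4), the injection $r_{\mathrm T}=f_{\mathrm T}\circ g_{\mathrm T}$ satisfies

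$$r_{\mathrm T}(z\odot m)=\sigma(m)\odot\hat z(z),$$

which gives the converse for unions.

For an intersection, let $z^0\in\mathcal Z$ be $z$ with its entries outside $\tilde B$ set to zero. Then $z^0\odot m=z^0$ for every $m\in\mathcal V$. Hence $r_{\mathrm T}(z^0)$ is supported on $\tilde A$, where it equals $\hat z_{\tilde A}(z^0)=\hat z_{\tilde A}(z)$. Injectivity of $r_{\mathrm T}$ recovers $z^0$, and with it $z_{\tilde B}$.
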